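\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}

\title{Input-Sparsity Regression on Every Acyclic Join\\ with Backward Updating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training data are often the join of several database tables, and the join can be
exponentially larger than the tables. Jayaram, Samadian, Woodruff and Ye showed that
subspace embeddings and least squares solutions for a join of \emph{two} tables can be
computed in time nearly linear in the number of nonzeros of the tables. Their work left
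three or more tables open. We obtain such a bound for every acyclic join and every
$\ell_p$ loss with $1\le p\le 2$. For $m$ tables of total size $Z$ with $d$ features,
an embedding takes $\tO(Z+d^{\omega}+m^{p+1}d/\eps^2)$ arithmetic operations, with no
dependence on a condition number. For a fixed cyclic query, the additional cost is
governed by its submodular width and is not multiplied by $d$. We also give a
deterministic relative-error algorithm for support vector machines on acyclic joins.
It removes the stability assumption of Abo-Khamis, Im, Moseley, Pruhs and Samadian.
The main tool is the backward updating mechanism of vertical federated learning,
which we extend from one-to-one aligned tables to many-to-many joins.
\end{abstract}

\section{Introduction}
In a relational database, the features of one training example are spread over
several tables. The design matrix is their join, and $m$ tables with $N$ rows in total
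can produce $N^{\Omega(m)}$ examples. For an explicit matrix, regression can be solved
in \emph{input-sparsity time}: nearly linear in the number of nonzeros, plus a term
that depends only on the dimension and the accuracy \cite{CW,CP}. We ask for the same
guarantee on a join, counting the nonzeros of the tables.

Earlier methods fall into two groups. \emph{Aggregation based methods} compute the
Gram matrix or a QR factor exactly, by pushing sums through the join
\cite{FAQ,SOC,OVZ}. They handle all acyclic joins, but have two drawbacks. Their cost
is the size of the tables multiplied by $d$ or $d^2$. They also rely on the loss being
a polynomial. For the absolute and hinge losses, known exact methods have an exponent
that grows with the query \cite{FAQAI}.

\emph{Sketching based methods} replace the join by a small matrix. Jayaram, Samadian,
Woodruff and Ye \cite{JSWY} obtained input-sparsity $\ell_2$ embeddings and
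high-accuracy regression for two tables. For more tables they treated ridge regression
by another method, without an input-sparsity bound. For $\ell_p$ losses, input-sparsity
time is known for all-pairs regression \cite{DJSSW}, a special two-table join. The
relational coresets of \cite{CYHD} allow many tables but incur additive error. To our
knowledge, input-sparsity regression on general acyclic joins was open even for three
tables and $p=2$.

Classification raises a second difficulty. Abo-Khamis, Im, Moseley, Pruhs and Samadian
\cite{SVM} proved that approximating the gradient of the support vector machine (SVM)
objective within a constant factor is \#P-hard on acyclic joins. Their training
algorithm is guaranteed only on \emph{stable} instances, whose good solutions survive
small perturbations of the data.

We solve both problems using the backward updating mechanism of Zhang, Gu, Deng and
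Huang \cite{ZGDH}. In that mechanism, parties hold disjoint features of the same
examples and add up their partial scores along a tree. The label holder turns the
total score into one scalar $\vartheta$, the derivative of the loss, and sends it back.
Each party multiplies $\vartheta$ by its own features, so only scalars travel. Their
setting is a one-to-one join. In a many-to-many join, a table row belongs to many
examples, and we return to it the \emph{sum} of their scalars. We call the resulting
framework join backward updating (JBU). Our contributions are the following.
\begin{itemize}
\item We show that the returned scalars can serve as sampling scores for the whole
join. This gives input-sparsity $\ell_p$ embeddings for all acyclic joins and
$1\le p\le2$, and high-accuracy least squares. The leading term has no polynomial
dependence on $m$, $d$ or $1/\eps$.
\item We extend the embeddings to every fixed cyclic query, at an additive cost given
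by the submodular width.
\item We show that returning \emph{rounded} scalars, consistently to all tables, gives
a global lower bound on any nonnegative convex loss. This yields a deterministic
approximation scheme for SVM training on every acyclic instance.
\end{itemize}

Several ingredients come from other work. Two-pass computation and uniform sampling on
a join tree are classical \cite{Yan,FAQ,Zhao}. Partial scores and grouped scalars were
used for gradient descent on key--foreign-key joins in \cite{KNP}. We use the sampling
theorems of \cite{CP,CLM}. Gradual refinement of a coarse preconditioner follows
\cite{KLMMS}, and was applied to tensor product matrices in \cite{WZ}. The forward
rounding of score distributions follows \cite{Knap,AAQ}. The new steps are the sampler
of Lemma~\ref{lem:sample}, the skeleton of Lemma~\ref{lem:skel}, and the backward pass
through the rounding in Lemma~\ref{lem:minor}.

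\medskip\noindent\textbf{Notations.}
For positive definite $Q$, let $|x|_Q=(x^\top Q^{-1}x)^{1/2}$. The symbol $\preceq$ is
the positive semidefinite order. We fix $\omega>2$ such that $d\times d$ matrices can
be multiplied in time $O(d^\omega)$. The notation $\tO$ hides powers of
$\log(Zd/\eps)$, where $Z$ is the input size defined below. The exponent $p$ is a
constant.

\section{Problem Formulation}
There are $m$ tables with $N$ rows in total. Each of the $d$ numerical attributes is
assigned to one table containing it. Thus each row $r$ has a sparse vector
$t_r\in\R^d$, supported on the block of coordinates of its table.

A join is \emph{acyclic} if it has a join tree on the tables. For each tree edge, the
rows of the two adjacent tables carry a value of the shared attributes. A \emph{key}
is an edge together with such a value. A \emph{tuple} $i$ selects one row per table,
with matching keys on every edge. Its feature vector is
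\[
x_i=\sum_{r\in i}t_r .
\]
Let $J$ be the matrix with rows $x_i^\top$. The input size $Z$ counts the rows, the
keys stored in the rows, and the nonzeros of the vectors $t_r$.

\begin{definition}\label{def:emb}
A list $S$ of tuples with weights $a_i>0$ is an \emph{$\eps$-embedding in $\ell_p$} if
\[
(1-\eps)\|Jw\|_p^p\le\sum_{i\in S}a_i|x_i^\top w|^p\le(1+\eps)\|Jw\|_p^p
\qquad\text{for all }w\in\R^d .
\]
\end{definition}
For regression we write $J=[X,y]$, with the response in the last column. A minimizer
on an embedding is then a $(1+O(\eps))$-approximate minimizer of $\|Xw-y\|_p$.

\smallskip
\noindent\textbf{Given}: The tables and a join tree.\\
\noindent\textbf{Compute}: An $\eps$-embedding with $\tO(d/\eps^2)$ tuples.\\
\noindent\textbf{Input-Sparsity Constraint}: The time must be
$\tO(Z+\mathrm{poly}(d,m,1/\eps))$.
\smallskip

We also study the general training problem
\begin{equation}\label{P}
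\min_{\|w\|_2\le R}\ F(w):=\sum_i\mathcal L\big(x_i^\top(w,1)\big)+g(w),\tag{P}
\end{equation}
where $\mathcal L$ and $g$ are convex and nonnegative. We allow $F$ to contain a
constant number of such sums. This covers classification: split the table holding the
labels $y_i\in\{\pm1\}$ in two, and use the vectors $-y_ix_i$ in each resulting join.

\section{JBU Framework}
The framework has three components. We call rows and keys \emph{nodes}. We first
discard the nodes that lie in no tuple, which takes time $\tO(Z)$ \cite{Yan}, and we
assume that the join is nonempty. There are then at most $2N$ nodes, and each tuple
contains $2m-1$ of them. For a node $v$, define
\[
n_v=|\{i:v\in i\}|,\qquad \mu_v=\frac1{n_v}\sum_{i\ni v}x_i .
\]
The vectors $\mu_v$ can be dense, and we never form them.

\smallskip\noindent\textbf{Backward Updating on a Join:}
For any scalars $\vartheta_i$ attached to the tuples,
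\begin{equation}\label{eq:back}
\sum_i\vartheta_ix_i=\sum_r\Theta_rt_r,\qquad\text{where }
\Theta_r=\sum_{i\ni r}\vartheta_i .
\end{equation}
So each row needs only one scalar. For the squared loss $\vartheta_i=x_i^\top w$, and
$\Theta_r=n_r\mu_r^\top w$. A forward and a backward pass over the tree compute
$\mu_v^\top w$ at every node in time $O(Z)$.

\smallskip\noindent\textbf{Sampling from the Returned Scalars:}
Every tuple satisfies the identity
\begin{equation}\label{eq:tel}
x_i=\sum_{\text{rows }r\in i}\mu_r-\sum_{\text{keys }k\in i}\mu_k .
\end{equation}
Hence a tuple that is large in some norm contains a node whose mean is large in that
norm. Running backward updating on a few random vectors $w$ estimates all the norms
$|\mu_v|_Q$ at once. Algorithm~\ref{alg:sample} picks a node according to these
estimates and extends it to a uniformly random tuple. In the algorithm, a
\emph{norm sketch} is a random matrix $G$ with $\tO(1)$ rows such that, for each fixed
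$x$, we have $|x|_Q^p\le\|Gx\|_2^p\le2|x|_Q^p$ with high probability.

\begin{algorithm}[h]
\caption{$\mathrm{Sample}(Q,\beta)$.}\label{alg:sample}
\begin{algorithmic}[1]
\STATE Draw independent norm sketches $G$ and $G'$ for $Q$.
\STATE Compute $h_v=\|G\mu_v\|_2^p$ for all nodes, by backward updating on each row of $G$.
\STATE Set $H=\sum_vn_vh_v$ and $s=\lceil2\beta(2m)^{p-1}H\rceil$.
\FOR{$s$ independent trials}
\STATE Pick $v$ with probability $n_vh_v/H$, and then a uniform tuple $i\ni v$.
\STATE Set $\pi_i=\sum_{u\in i}h_u/H$ and $\widehat h_i=\|G'x_i\|_2^p$.
\STATE Output $(i,\widehat h_i)$ with probability $\min\{1,\beta\widehat h_i/(s\pi_i)\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{The Skeleton:}
Sampling needs an initial matrix $Q$. For each node $v$, we choose a tuple
$i(v)\ni v$ that maximizes $\min_{r\in i(v)}n_r$. The \emph{skeleton} $K$ is the matrix
with rows $n_v^{1/p}x_{i(v)}^\top$. With consistent tie-breaking, these at most $2N$
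rows approximate the whole join within a factor $\mathrm{poly}(N)$ in every direction.
As a result, $O(\log(Nd))$ refinement rounds suffice, however large or ill-conditioned
$J$ is.

\section{Regression and Classification Algorithms with Backward Updating}
Algorithm~\ref{alg:emb} starts from the skeleton and runs a damped, sampled form of
the Lewis weight iteration of \cite{CP}. It stores a $d\times d$ matrix in place of
one weight per tuple.

\begin{algorithm}[h]
\caption{JBU embedding.}\label{alg:emb}
\begin{algorithmic}[1]
\STATE Compute $\widetilde K$ with $K^\top K\preceq\widetilde K\preceq4K^\top K$.
Keep only the coordinates of a maximal linearly independent set of its columns.
\STATE Set $Q_0=(2N)^6\widetilde K$, $T=\lceil\log_{4/3}(4d(2N)^{12})\rceil$ and
$\beta=\Theta(\log(2Nd))$.
\FOR{$t=0,\dots,T-1$}
\STATE $S\leftarrow\mathrm{Sample}(Q_t,\beta)$.
\STATE $Q_{t+1}\leftarrow\frac14Q_t+\frac4\beta\sum_{i\in S}\widehat h_i^{-2/p}x_ix_i^\top$.
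\ENDFOR
\STATE Return $\mathrm{Sample}(Q_T,\beta')$ with weights $a_i=1/(\beta'\widehat h_i)$,
where $\beta'=\tO(\eps^{-2})$.
\end{algorithmic}
\end{algorithm}

For a general loss, the sums $\Theta_r$ of the true derivatives are hard to compute.
Algorithm~\ref{alg:cut} instead gives every tuple a rounded score
$\widetilde s_i\le x_i^\top w$ and uses $\vartheta_i=\mathcal L'(\widetilde s_i)$. The
resulting vector \eqref{eq:back} may be far from the gradient. However, all tables
receive the same $\vartheta_i$. The vector is therefore exactly the slope of a sum of
tangent lines to the loss, which is enough for a cutting plane method.

A \emph{list} stores distinct scores $v_1>\dots>v_b$ with multiplicities. Let $C_j$ be
the total multiplicity of $v_1,\dots,v_j$. To \emph{compress} the list, scan it from
the top. Keep $v_1$, keep $v_j$ whenever $C_j$ exceeds $1+\delta$ times the cumulative
count of the last kept score, and keep $v_b$. Round every other score down to the next
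kept one.

\begin{algorithm}[h]
\caption{JBU lower bound at $w\in\R^d$, for nondecreasing convex $\mathcal L\ge0$.}
\label{alg:cut}
\begin{algorithmic}[1]
\STATE Root the join tree and set $\delta=\eps/(4m)$.
\FOR{each table, from the leaves to the root}
\STATE For each row $r$, start from the single score $t_r^\top w$. For each key of $r$
toward a child, form all pairwise sums with the list of that key, and compress.
\STATE For each key toward the parent, merge the lists of its rows and compress. At
the root, merge the lists of all rows.
\ENDFOR
\STATE Assign $\vartheta=\mathcal L'(\widetilde s)$ to each score $\widetilde s$ in the
final list.
\STATE Send these scalars backward through steps 2--5 to obtain every $\Theta_r$.
\STATE Return $\ell(w')=\sum_i\big(\mathcal L(\widetilde s_i)-\vartheta_i\widetilde s_i\big)
+\big(\sum_r\Theta_rt_r\big)^\top w'$.
\end{algorithmic}
\end{algorithm}

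\section{Theoretical Analysis}
We state the guarantees here and prove them in the supplementary materials.

\begin{assum}[Computational model]\label{as:model}
Real arithmetic, comparisons, fixed powers, and uniform or Gaussian random numbers
have unit cost. This includes arithmetic on tuple counts.
\end{assum}

\subsection{Analysis for $\ell_p$ Regression}
\begin{theorem}\label{thm:emb}
Under Assumption~\ref{as:model}, let $1\le p\le2$ and $0<\eps<1/2$. For every acyclic
join, with probability at least $0.9$, Algorithm~\ref{alg:emb} returns an
$\eps$-embedding in $\ell_p$ with $\tO(d/\eps^2)$ tuples in time
\[
\tO\big(Z+d^\omega+m^{p+1}d/\eps^2\big).
\]
\end{theorem}

\begin{theorem}\label{thm:ls}
Under Assumption~\ref{as:model}, for every acyclic join $J=[X,y]$, one can find $w$
with $\|Xw-y\|_2\le(1+\eps)\min_{w'}\|Xw'-y\|_2$, with probability at least $0.9$, in time
\[
\tO(Z+d^\omega+m^3d)+O\big((Z+d^2)\log(1/\eps)\big).
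\]
The first term does not depend on $\eps$.
\end{theorem}

For a general join query, let $\mathrm{subw}$ be the submodular width \cite{Marx} of
its hypergraph on the shared attributes. It is at most the fractional hypertree width.

\begin{theorem}\label{thm:cyc}
Under Assumption~\ref{as:model}, fix any natural join query and $1\le p\le2$. With
probability at least $0.9$, an $\eps$-embedding in $\ell_p$ with $\tO(d/\eps^2)$ tuples
can be computed in time
\[
\tO\big(N^{\mathrm{subw}}+Z+d^\omega+d/\eps^2\big),
\]
where the hidden factors depend on the query.
\end{theorem}

\begin{remark}
Tuples are returned as lists of row identifiers, and writing out their vectors costs
$\tO(d^2/\eps^2)$ more. For constant $m$ and $\eps$, Theorem~\ref{thm:emb} gives time
$\tO(Z+d^\omega)$. Up to logarithms, this is the best bound known for a single
explicit table.
\end{remark}

\subsection{Analysis for General Convex Losses}
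\begin{assum}\label{as:loss}
The loss $\mathcal L$ is given as the sum of a nondecreasing and a nonincreasing
function, both convex and nonnegative, whose values and subgradients cost $O(1)$.
Values and subgradients of $g$ cost $\mathrm{poly}(d)$. A bound $F\le F_{\max}$ on the
ball of radius $R$ is known.
\end{assum}
Every nonnegative convex loss has such a decomposition: it is either monotone or can
be split at a minimizer. Examples are the hinge, Huber and quantile losses.

\begin{theorem}\label{thm:cvx}
Under Assumptions~\ref{as:model} and~\ref{as:loss}, let $0<\eps<1$ and
$0<\eta<F_{\max}$. For every acyclic join, a deterministic algorithm finds a feasible
$\widehat w$ for \eqref{P} with $F(\widehat w)\le(1+\eps)(\min F+\eta)$. It uses
$O(d\log(2dF_{\max}/\eta))$ iterations, each of time
$\tO(Zm^4/\eps^2)+\mathrm{poly}(d)$.

In particular, consider the SVM objective
$\frac1n\sum_i\max\{0,1-y_ix_i^\top w\}+\lambda\|w\|_2^2$ on $n$ tuples, with
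$\|x_i\|_2\le1$ and $0<\lambda\le1$. A $(1+\eps)$-approximate minimizer is found in
$O(d\log(2d/(\lambda\eps)))$ such iterations.
\end{theorem}

\begin{remark}
No stability is assumed, and $\lambda$ may be exponentially small. Stochastic gradient
descent on uniform tuples also needs no stability, but its guarantee is polynomial in
$1/\lambda$. Another possible route is to combine the objective estimates of
\cite{AAQ} with randomized zeroth-order methods for approximately convex functions
\cite{BLNR}. Those methods need many more evaluations, at higher accuracy.
Theorem~\ref{thm:cvx} is consistent with the hardness result of \cite{SVM}, because we
never approximate the gradient.
\end{remark}

\section{Limitation Analysis}
Some extra cost for cyclic queries appears unavoidable. If one table has an all-ones
column, an embedding reveals whether the join is empty. An input-sparsity bound for
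the triangle query would therefore detect triangles in time nearly linear in the
number of edges, which is conjectured to be impossible. The term $N^{\mathrm{subw}}$
matches the emptiness test of \cite{PANDA}. Fast matrix multiplication tests emptiness
faster for some queries, and Theorem~\ref{thm:cyc} does not capture those gains.

Our bounds count arithmetic operations, and we do not analyze bit complexity.
Theorem~\ref{thm:cvx} is nearly linear in $Z$, but it is not an input-sparsity bound,
since it makes at least $d$ passes in general. The results are theoretical, and we
claim none of the privacy or asynchrony properties studied in \cite{ZGDH}.

\section{Conclusion}
Backward updating needs only one scalar per table row, even when that row belongs to
exponentially many examples. Used as sampling scores, these scalars give
input-sparsity regression on every acyclic join. Rounded consistently, they give
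cutting planes for SVM training without a stability assumption.

\begin{thebibliography}{99}\small
\bibitem{FAQAI} M. Abo Khamis, R. Curtin, B. Moseley, H. Ngo, X. Nguyen, D. Olteanu, M. Schleich. On functional aggregate queries with additive inequalities. PODS 2019.
\bibitem{SVM} M. Abo-Khamis, S. Im, B. Moseley, K. Pruhs, A. Samadian. A relational gradient descent algorithm for support vector machine training. APoCS 2021.
\bibitem{AAQ} M. Abo-Khamis, S. Im, B. Moseley, K. Pruhs, A. Samadian. Approximate aggregate queries under additive inequalities. APoCS 2021.
\bibitem{FAQ} M. Abo Khamis, H. Ngo, A. Rudra. FAQ: Questions asked frequently. PODS 2016.
\bibitem{PANDA} M. Abo Khamis, H. Ngo, D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? PODS 2017.
\bibitem{BS} W. Baur, V. Strassen. The complexity of partial derivatives. Theoretical Computer Science, 1983.
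\bibitem{BLNR} A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. COLT 2015.
\bibitem{CYHD} J. Chen, Q. Yang, R. Huang, H. Ding. Coresets for relational data and the applications. NeurIPS 2022.
\bibitem{CW} K. Clarkson, D. Woodruff. Low rank approximation and regression in input sparsity time. STOC 2013.
\bibitem{CLM} M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS 2015.
\bibitem{CP} M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC 2015. arXiv:1412.0588.
\bibitem{DJSSW} H. Diao, R. Jayaram, Z. Song, W. Sun, D. Woodruff. Optimal sketching for Kronecker product regression and low rank approximation. NeurIPS 2019.
\bibitem{Knap} P. Gopalan, A. Klivans, R. Meka, D. \v{S}tefankovi\v{c}, S. Vempala, E. Vigoda. An FPTAS for \#Knapsack and related counting problems. FOCS 2011.
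\bibitem{JSWY} R. Jayaram, A. Samadian, D. Woodruff, P. Ye. In-database regression in input sparsity time. ICML 2021.
\bibitem{KLMMS} M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford. Single pass spectral sparsification in dynamic streams. FOCS 2014.
\bibitem{KNP} A. Kumar, J. Naughton, J. Patel. Learning generalized linear models over normalized data. SIGMOD 2015.
\bibitem{Marx} D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. Journal of the ACM, 2013.
\bibitem{OVZ} D. Olteanu, N. Vortmeier, D. \v{Z}ivanovi\'c. Givens QR decomposition over relational databases. SIGMOD 2022.
\bibitem{SOC} M. Schleich, D. Olteanu, R. Ciucanu. Learning linear regression models over factorized joins. SIGMOD 2016.
\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
\bibitem{Vaidya} P. Vaidya. A new algorithm for minimizing convex functions over convex sets. Mathematical Programming, 1996.
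\bibitem{WZ} D. Woodruff, A. Zandieh. Leverage score sampling for tensor product matrices in input sparsity time. ICML 2022.
\bibitem{Yan} M. Yannakakis. Algorithms for acyclic database schemes. VLDB 1981.
\bibitem{ZGDH} Q. Zhang, B. Gu, C. Deng, H. Huang. Secure bilevel asynchronous vertical federated learning with backward updating. AAAI 2021. arXiv:2103.00958.
\bibitem{Zhao} Z. Zhao, R. Christensen, F. Li, X. Hu, K. Yi. Random sampling over joins revisited. SIGMOD 2018.
\end{thebibliography}

\clearpage
\appendix
\section*{Supplementary Materials}

\section{Preliminaries for the Analysis}
Inverses, Cholesky factors, kernels and maximal independent column sets of
$d\times d$ matrices are computable in time $O(d^\omega)$. If $Q=CC^\top$, a norm
sketch is $\Pi C^{-1}$ for a suitably scaled Gaussian matrix $\Pi$. By the
Johnson--Lindenstrauss lemma, $O(\log(1/\zeta))$ rows give failure probability $\zeta$
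for each fixed vector. ``With high probability'' means with failure probability at
most $(2Zd/\eps)^{-c}$, for a constant $c$ of our choice. We use five published
results.

\begin{fact}[Matrix Chernoff \cite{Tropp}]\label{f:ch}
Let $Y_j$ be independent positive semidefinite $d\times d$ matrices, and let
$E=\sum_j\mathbb EY_j$. If $Y_j\preceq E/b$ always, then
$E/2\preceq\sum_jY_j\preceq2E$ with probability at least $1-2de^{-b/8}$.
\end{fact}

\begin{fact}[Lewis weights; {\cite[Corollary 3.4, Theorem 2.3, Section 7]{CP}}]\label{f:lw}
Let $1\le p\le2$, let $J$ have full column rank $d$, and define
\[
\Lambda(Q)=\sum_{i:\,x_i\ne0}|x_i|_Q^{\,p-2}x_ix_i^\top .
\]
There is a unique positive definite $Q_*$ with $\Lambda(Q_*)=Q_*$. The Lewis weights
$\tau_i=|x_i|_{Q_*}^p$ sum to $d$. Suppose that $s$ rows are drawn independently, row
$i$ with probability $q_i/s$, and that $q_i\ge\beta_0\tau_i$ for all $i$, where
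$\beta_0=\eps^{-2}\,\mathrm{polylog}(sd/\eps)$. Then the weights $1/q_i$ give an
$\eps$-embedding with probability at least $0.99$.
\end{fact}

\begin{fact}[Uniform halving; {\cite[Theorem 1]{CLM}}]\label{f:half}
Let $A'$ consist of a uniformly random half, rounded up, of the rows $a_i^\top$ of a
matrix $A$ with $d$ columns. Put $u_i=\min\{1,a_i^\top(A'^\top A')^+a_i\}$ if $a_i$ is
in the row space of $A'$, and $u_i=1$ otherwise. Then $u_i\ge a_i^\top(A^\top A)^+a_i$
and $\mathbb E\sum_iu_i=O(d)$.
\end{fact}

\begin{fact}[PANDA \cite{PANDA}]\label{f:panda}
For a fixed join query, time $\tO(N+N^{\mathrm{subw}})$ suffices to construct a
constant number of tree decompositions of the query, with one relation per bag, having
the following property. For every answer to the query, there is a decomposition in
which all its projections to the bags belong to the bag relations.
\end{fact}

\begin{fact}[Cutting planes \cite{Vaidya}]\label{f:cut}
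Suppose that an oracle answers each point of $\R^d$ with a closed halfspace having
that point on its boundary. Given $0<\rho<R$, a deterministic algorithm makes
$O(d\log(2dR/\rho))$ queries, with $\mathrm{poly}(d)$ operations per query. Afterwards,
the intersection of the returned halfspaces with $\{\|w\|_2\le R\}$ contains no ball
of radius $\rho$.
\end{fact}

We record some standard consequences of Fact~\ref{f:lw}. Since $p\le2$, the map
$\Lambda$ is monotone, and $\Lambda(\gamma Q)=\gamma^{1-p/2}\Lambda(Q)$. Moreover,
\begin{equation}\label{eq:round}
w^\top Q_*w\le\|Jw\|_p^2\le d\,w^\top Q_*w .
\end{equation}
To see this, put $z_i=|x_i^\top w|/|x_i|_{Q_*}$ for $x_i\neq0$. Then
$w^\top Q_*w=\sum_i\tau_iz_i^2$ and $\|Jw\|_p^p=\sum_i\tau_iz_i^p$. The first inequality
follows from $z_i^2\le w^\top Q_*w$. The second follows from H\"older's inequality and
$\sum_i\tau_i=d$.

\section{Supplements Related to the Join Tree}
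Deleting the edge of a key $k$ splits the tree in two. A \emph{side} of $k$ is the set
of partial tuples, on one of the two parts, that agree with $k$. For a row $r$ with
key $k$, let $P(k,r)$ be the side of $k$ that faces away from $r$. We use three
consequences of the tree structure.
\begin{itemize}
\item The tuples containing a key are the Cartesian product of its two sides.
\item The tuples containing a row $r$ are $\{r\}\times\prod_{k\in r}P(k,r)$.
\item A side of $k$ is a disjoint union, over the rows $r$ with key $k$ in the adjacent
table of that part, of the sets
\begin{equation}\label{eq:side}
\{r\}\times\prod_{k'\in r,\ k'\ne k}P(k',r).
\end{equation}
\end{itemize}

\begin{lemma}\label{lem:pass}
After $\tO(Z)$ preprocessing, all $n_v$ are known, and a uniform tuple containing a
given node can be drawn in time $\tO(m)$. For any $w$, all the numbers
$\mu_v^\top w$ can be computed in time $O(Z)$.
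\end{lemma}
\begin{proof}
By \eqref{eq:side}, the size of a side is a sum of products of the sizes of more
distant sides. Its mean score is an average, weighted by these products, of the
numbers $t_r^\top w$ plus the mean scores of those sides.

Root the tree. Evaluate the recursions first for the sides facing the leaves, from the
bottom up. Then evaluate them for the sides facing the root, from the top down. Each
row keeps its full product and full sum, so omitting one key takes one division or
subtraction. The cost is constant per stored key, plus the cost of all $t_r^\top w$.
The two product descriptions above now give $n_v$ and $\mu_v^\top w$.

To sample from a side, pick $r$ with probability proportional to the size of
\eqref{eq:side}, by binary search in stored prefix sums, and recurse. Each table is
visited once.
\end{proof}

\begin{lemma}\label{lem:tel}
Assign an arbitrary vector $u(P)$ to each side $P$. For a row $r$, put
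$u_r=t_r+\sum_{k\in r}u(P(k,r))$. For a key $k$, let $u_k$ be the sum of the vectors of
its two sides. Then every tuple satisfies
$x_i=\sum_{r\in i}u_r-\sum_{k\in i}u_k$.
\end{lemma}
\begin{proof}
Each key of $i$ belongs to exactly two rows of $i$. In $\sum_{r\in i}u_r$, these two
rows contribute the vectors of its two sides. Subtracting $\sum_{k\in i}u_k$ leaves
$\sum_{r\in i}t_r$.
\end{proof}
If $u(P)$ is the mean feature vector of $P$, then $u_v=\mu_v$. This proves
\eqref{eq:tel}.

\section{Analyses for $\ell_p$ Regression}
\subsection{Proof of Theorem~\ref{thm:emb}}
\begin{lemma}\label{lem:skel}
After $\tO(Z)$ preprocessing, a skeleton $K$ supports products $Kw$ in time $O(Z)$ and
access to a row in time $O(m+d)$. For every $w$,
\[
(2N)^{-3}\|Jw\|_p\le\|Kw\|_2\le(2N)^3\|Jw\|_p .
\]
\end{lemma}
\begin{proof}
In each side, choose a partial tuple that maximizes the smallest $n_r$ among its rows.
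Use the recursion \eqref{eq:side}, so that the choice consists of one row and the
choices already made for its other sides. This takes the same two passes as in
Lemma~\ref{lem:pass}; each row stores its two smallest incoming values. Let $i(v)$ be
$v$ completed by the chosen partial tuples. By the product structure, $i(v)$ maximizes
$\min_{r\in i}n_r$ over the tuples $i\ni v$. The scores of all chosen partial tuples
satisfy an additive recursion, which gives $Kw$ in time $O(Z)$. A row of $K$ is found
by following the stored choices.

For the left inequality, apply Lemma~\ref{lem:tel} with $u(P)$ equal to the feature
vector of the partial tuple chosen in $P$. Then $u_v=x_{i(v)}$, so
\[
\|Jw\|_p^p\le(2m)^{p-1}\sum_i\sum_{v\in i}|x_{i(v)}^\top w|^p=(2m)^{p-1}\|Kw\|_p^p .
\]
Since $K$ has at most $2N$ rows, $\|Jw\|_p\le2m\sqrt{2N}\,\|Kw\|_2$.

For the right inequality, fix $v$ and call a row $r$ \emph{light} if $n_r<n_v/N$. Fewer
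than $n_v$ tuples contain a light row. Hence some tuple containing $v$ has no light
row, and so $i(v)$ has none. Also $n_k\ge n_r$ whenever $k$ is a key of $r$. Thus every
node $u\in i(v)$ has $n_u\ge n_v/N$. Jensen's inequality gives
$n_u|\mu_u^\top w|^p\le\|Jw\|_p^p$. By \eqref{eq:tel},
\[
n_v^{1/p}|x_{i(v)}^\top w|\le\sum_{u\in i(v)}(n_v/n_u)^{1/p}\|Jw\|_p\le2mN\|Jw\|_p .
\]
Therefore $\|Kw\|_2\le2mN\sqrt{2N}\,\|Jw\|_p$. Both claims follow from $m\le N$.
\end{proof}

The next lemma is the repeated halving algorithm of \cite{CLM}. We check that it needs
only the two operations supported by $K$.

\begin{lemma}\label{lem:half}
With high probability, a matrix $\widetilde K$ with
$K^\top K\preceq\widetilde K\preceq4K^\top K$ can be computed in expected time
$\tO(Z+md+d^\omega)$.
\end{lemma}
\begin{proof}
Halve the set of rows at random repeatedly, obtaining $K=K_0,K_1,\dots$, until at most
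$d$ rows remain. Compute the last Gram matrix exactly.

Suppose that $B$ is a constant-factor spectral approximation of $K_{j+1}^\top K_{j+1}$.
Multiplying $K$ by a Gaussian vector in $\ker B$ identifies, almost surely, the rows
outside the range of $B$. For any other row $a$ we have
$a^\top B^+a=a_I^\top B_{II}^{-1}a_I$, where $I$ is a maximal independent column set of
$B$. Hence $\tO(1)$ products with $K$ estimate all these values within a constant
factor. We obtain constant-factor overestimates $u_i'$ of the numbers $u_i$ of
Fact~\ref{f:half} for $A=K_j$.

Draw $\tO(\sum_iu_i')$ rows of $K_j$ with probabilities proportional to $u_i'$, and
rescale them to make the sampled Gram matrix unbiased. By Fact~\ref{f:ch}, it is within
a factor $2$ of $K_j^\top K_j$. The expected number of rows drawn is $\tO(d)$, so
fetching them and forming their Gram matrix takes expected time $\tO(md+d^\omega)$.
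There are $O(\log 2N)$ levels. At level $0$, double the result.
\end{proof}

By Lemmas~\ref{lem:skel} and~\ref{lem:half}, the matrices $\widetilde K$ and $J$ have
the same kernel. So the columns kept in step 1 of Algorithm~\ref{alg:emb} form a basis
of the column space of $J$. Definition~\ref{def:emb} depends only on that space. We may
therefore assume that $J$ has full column rank $d\ge1$. The two lemmas and
\eqref{eq:round} give
\begin{equation}\label{eq:init}
Q_*\preceq Q_0\preceq\Gamma Q_*,\qquad\Gamma=4d(2N)^{12}.
\end{equation}

\begin{lemma}\label{lem:sample}
Let $Q\succeq Q_*$ and $1\le\beta\le\tO(\eps^{-2})$. Algorithm~\ref{alg:sample} can be
coupled to agree, with high probability, with a process of the following form. First,
numbers $\widehat h_i\in[\,|x_i|_Q^p,\,2|x_i|_Q^p\,]$ are fixed for all tuples. Then $s$
independent trials are made. Each outputs tuple $i$ with probability
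$\beta\widehat h_i/s$, and outputs nothing with the remaining probability. The expected
number of outputs is at most $2\beta d$, and the time is
$\tO(Z+d^\omega+\beta m^{p+1}d)$.
\end{lemma}
\begin{proof}
With high probability, $|\mu_v|_Q^p\le h_v\le2|\mu_v|_Q^p$ at all of the at most $2N$
nodes. Fix such a $G$. Since $Q\succeq Q_*$, we have
$\sum_i|x_i|_Q^p\le\sum_i\tau_i=d$. Jensen's inequality gives
\[
H\le2\sum_v\sum_{i\ni v}|x_i|_Q^p\le4md,
\]
so $s=O(\beta m^pd)$. A trial proposes $i$ with probability
$\sum_{v\in i}(n_vh_v/H)/n_v=\pi_i$. By \eqref{eq:tel}, \emph{every} tuple satisfies
\begin{equation}\label{eq:dom}
|x_i|_Q^p\le(2m)^{p-1}\sum_{v\in i}|\mu_v|_Q^p\le(2m)^{p-1}H\pi_i\le\frac{s\pi_i}{2\beta}.
\end{equation}

For the analysis, define $\widehat h_i=\|G'x_i\|_2^p$ if this lies in the stated
interval, and $\widehat h_i=|x_i|_Q^p$ otherwise. With these values, \eqref{eq:dom}
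gives $\beta\widehat h_i\le s\pi_i$. So, conditional on $G'$, each trial outputs $i$
with probability exactly $\beta\widehat h_i/s$. The proposed tuples are independent of
$G'$. A union bound over the $s$ proposals shows that, with high probability, the
algorithm computes these same values on all of them. No union bound over the join is
needed.

The expected number of outputs is $\beta\sum_i\widehat h_i\le2\beta d$. The sketches
cost $\tO(d^\omega)$. All $h_v$ and all vectors $G't_r$ cost $\tO(Z)$. Each trial then
costs $\tO(m)$, because $G'x_i=\sum_{r\in i}G't_r$.
\end{proof}

\begin{lemma}\label{lem:step}
If $Q_*\preceq Q_t\preceq\gamma Q_*$, then with high probability
$Q_*\preceq Q_{t+1}\preceq(\frac34\gamma+64)Q_*$. Here $\eps$ is taken to be a constant
in the failure probability.
\end{lemma}
\begin{proof}
Use the process of Lemma~\ref{lem:sample}, and put
$Y=\beta^{-1}\sum_{i\in S}\widehat h_i^{-2/p}x_ix_i^\top$. Its mean is
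$E=\sum_{i:\,x_i\neq0}\widehat h_i^{1-2/p}x_ix_i^\top$. Since $-1\le1-2/p\le0$,
\[
\tfrac12\Lambda(Q_t)\preceq E\preceq\Lambda(Q_t).
\]
Each trial contributes at most $Q_t/\beta$, because
$x_ix_i^\top\preceq|x_i|_{Q_t}^2Q_t$. Take $\beta$ to be a multiple of $16$, and add
$\beta/16$ deterministic summands equal to $Q_t/\beta$. The total mean becomes
$E+Q_t/16$. Fact~\ref{f:ch} with $b=\beta/16$ gives, with high probability,
\[
\tfrac12E-\tfrac1{16}Q_t\preceq Y\preceq2E+\tfrac1{16}Q_t .
\]
Recall that $Q_{t+1}=Q_t/4+4Y$. The lower bound and monotonicity give
\[
Q_{t+1}\succeq2E\succeq\Lambda(Q_t)\succeq\Lambda(Q_*)=Q_* .
\]
The upper bound gives
\[
Q_{t+1}\preceq\tfrac12Q_t+8\Lambda(\gamma Q_*)
\preceq\big(\tfrac12\gamma+8\sqrt\gamma\big)Q_*
\preceq\big(\tfrac34\gamma+64\big)Q_* ,
\]
where we used $\gamma\ge1$, $1-p/2\le1/2$ and $8\sqrt\gamma\le\gamma/4+64$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:emb}}]
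By \eqref{eq:init} and Lemma~\ref{lem:step},
$Q_*\preceq Q_t\preceq((3/4)^t\Gamma+256)Q_*$ for every $t\le T$. In particular,
$Q_T\preceq257Q_*$. In the last call to Algorithm~\ref{alg:sample}, we therefore have
$\widehat h_i\ge\tau_i/257$ for all tuples.

Take $\beta'=257\beta_0$. Append a zero row to $J$, and regard a trial with no output
as drawing that row. Fact~\ref{f:lw} applies with $q_i=\beta'\widehat h_i$, so the
output is an $\eps$-embedding. Its expected size is at most
$2\beta'd=\tO(d/\eps^2)$.

Each of the $T=O(\log(2Nd))$ rounds calls the sampler and forms the Gram matrix of
$\tO(d)$ vectors in expectation. A round thus takes expected time
$\tO(Z+d^\omega+m^{p+1}d)$. The last call takes time
$\tO(Z+d^\omega+m^{p+1}d/\eps^2)$. Abort if the time or the output size exceeds a large
constant times its bound. By Markov's inequality and a union bound, the total failure
probability is at most $0.1$.
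\end{proof}

\subsection{Proof of Theorem~\ref{thm:ls}}
\begin{proof}
Apply Theorem~\ref{thm:emb} to $[X,y]$ with $p=2$ and accuracy $1/3$. The embedding
preserves linear dependence among columns, so we may restrict $X$ to an independent
set of columns spanning its column space. Let $w_*$ be optimal and put
$\mathrm{OPT}=\|Xw_*-y\|_2$. For every $w$,
\begin{equation}\label{eq:pyth}
\|Xw-y\|_2^2=\mathrm{OPT}^2+\|X(w-w_*)\|_2^2 .
\end{equation}
The minimizer $w_0$ on the embedding has $\|Xw_0-y\|_2^2\le2\,\mathrm{OPT}^2$. Hence
$\|X(w_0-w_*)\|_2\le\mathrm{OPT}$.

Let $B$ be $3/2$ times the sampled Gram matrix of $X$, so that
$X^\top X\preceq B\preceq2X^\top X$. Both $w_0$ and $B^{-1}$ cost $\tO(d^\omega)$.
Iterate
\[
w_{t+1}=w_t-B^{-1}X^\top(Xw_t-y).
\]
The matrix $I-B^{-1}X^\top X$ is self-adjoint in the inner product defined by
$X^\top X$, and its eigenvalues lie in $[0,1/2]$. So each step at least halves
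$\|X(w_t-w_*)\|_2$. By \eqref{eq:pyth}, $O(\log(1/\eps))$ steps suffice. The gradient is
computed exactly from \eqref{eq:back} and Lemma~\ref{lem:pass}, with
$\Theta_r=n_r\mu_r^\top(w_t,-1)$. Each step costs $O(Z+d^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cyc}}
\begin{proof}
Project the tables to their shared attributes and apply Fact~\ref{f:panda}. In each
decomposition, give the bag rows zero feature vectors. Attach each original table as a
leaf, at a bag containing its shared attributes. This produces $c=O(1)$ acyclic joins,
each with $O(1)$ tables, of total size $\tO(N^{\mathrm{subw}}+Z)$. The original rows
determine the bag rows. So each acyclic join is a subset of the original join, and
together they cover it. The number $c_i\in[1,c]$ of joins containing tuple $i$ can be
found by $O(1)$ lookups.

Let $J'$ be the matrix that stacks these joins. The proof of Theorem~\ref{thm:emb}
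applies to $J'$, using the disjoint union of their node sets. Indeed, the passes and
the identity of Lemma~\ref{lem:tel} hold within each join, and the other steps only
sum over nodes and tuples.

Let $J''$ be $J'$ with every copy of tuple $i$ scaled by $c_i^{-1/p}$. Then
$\|J''w\|_p=\|Jw\|_p$. Denote the Lewis maps of the two matrices by
$\Lambda',\Lambda''$ and their fixed points by $Q',Q''$. From the definition,
$\Lambda'(Q)\preceq c\Lambda''(Q)$. Let $\gamma$ be least with $Q'\preceq\gamma Q''$.
Then
\[
Q'=\Lambda'(Q')\preceq\gamma^{1-p/2}\Lambda'(Q'')\preceq c\gamma^{1-p/2}Q'',
\]
so $\gamma^{p/2}\le c$. The Lewis weight in $J''$ of a copy of $i$ is therefore
\[
c_i^{-1}|x_i|_{Q''}^p\le\gamma^{p/2}|x_i|_{Q'}^p\le c\,|x_i|_{Q'}^p ,
\]
which is at most $c$ times its Lewis weight in $J'$.

Run Algorithm~\ref{alg:emb} on $J'$ with $\beta'$ multiplied by $c$, and divide each
output weight by $c_i$. By Fact~\ref{f:lw}, the result is an $\eps$-embedding for
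$J''$, and hence for $J$. The time bound is that of Theorem~\ref{thm:emb} with
$m=O(1)$.
\end{proof}

\section{Analyses for General Convex Losses}
\subsection{Proof of Theorem~\ref{thm:cvx}}
\begin{lemma}\label{lem:minor}
Let $\mathcal L$ be nonnegative, convex and nondecreasing, and put
$f(w)=\sum_i\mathcal L(x_i^\top w)$. Algorithm~\ref{alg:cut} runs in time
$\tO(Zm^4/\eps^2)$. It returns an affine function $\ell$ with
\[
\ell(w')\le f(w')\ \text{ for all }w',\qquad \ell(w)\ge f(w)/(1+\eps).
\]
\end{lemma}
\begin{proof}
\emph{Forward pass.} Each list partitions a set of partial tuples according to a
rounded score, which is at most the true score. Say that a list has \emph{error}
$\alpha$ if, for every threshold $\theta$, the number of rounded scores at least
$\theta$ is at least $1/\alpha$ times the number of true scores at least $\theta$.

Merging lists keeps the largest error. Pairwise sums multiply the two errors: replace
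the scores of one list at a time, and sum the tail inequality over the entries of the
other. Compression multiplies the error by at most $1+\delta$. To check this, let
$v_j$ be the last score that is at least $\theta$, and let $j'\le j$ be the last kept
index. The tail count changes from $C_j$ to $C_{j'}\ge C_j/(1+\delta)$.

There is one factor $1+\delta$ per tree edge and at most one per table. The final
error is thus at most $(1+\delta)^{2m}\le1+\eps$. Since $\mathcal L$ is nonnegative and
nondecreasing, integrating over its level sets gives
\begin{equation}\label{eq:lev}
\sum_i\mathcal L(\widetilde s_i)\ge f(w)/(1+\eps).
\end{equation}
All counts lie in $[1,N^m]$, so a compressed list has length
$b=O(m^2\log(2N)/\eps)$. Each stored key causes at most one pairwise sum, of cost
$\tO(b^2)$. The forward pass therefore meets the time bound.

\emph{Backward pass.} Give each row a variable $z_r$. Replace the multiplicity of each
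list entry by the polynomial $\sum\prod_rz_r$, where the sum is over its partial tuples
and the product is over their rows. With the scores and rounding decisions held fixed,
the forward pass is an arithmetic circuit for these polynomials. Weighting the final
entries by their scalars $\vartheta$ gives a circuit for
\[
\Phi(z)=\sum_i\vartheta_i\prod_{r\in i}z_r .
\]
At $z=\mathbf 1$ we have $\partial\Phi/\partial z_r=\Theta_r$. Reverse differentiation
\cite{BS} computes all these values exactly, in time proportional to the circuit size.
The constant term of $\ell$ is read from the final list.

\emph{Lower bound.} By \eqref{eq:back},
\[
\ell(w')=\sum_i\Big(\mathcal L(\widetilde s_i)+\vartheta_i\,(x_i^\top w'-\widetilde s_i)\Big).
\]
Since $\vartheta_i$ is a subgradient at $\widetilde s_i$, each summand is at most
$\mathcal L(x_i^\top w')$. At $w'=w$, we have $\vartheta_i\ge0$ and
$x_i^\top w\ge\widetilde s_i$. Hence $\ell(w)\ge\sum_i\mathcal L(\widetilde s_i)$, and
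\eqref{eq:lev} finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cvx}}]
A nonincreasing loss reduces to Lemma~\ref{lem:minor} by negating all vectors $t_r$.
Apply the lemma to each monotone part of $F$, and add a tangent to $g$. All parts are
nonnegative. So at any feasible $w_t$ we obtain a number $a_t$ and a vector $g_t$ with
\[
F(w)\ge a_t+g_t^\top(w-w_t)\ \text{ for all }w,\qquad F(w_t)\le(1+\eps)a_t .
\]
If $g_t=0$, then $a_t\le\min F$, and we return $w_t$. Otherwise we answer the query of
Fact~\ref{f:cut} with the halfspace $\{w:g_t^\top(w-w_t)\le0\}$. An infeasible query is
answered by a halfspace containing the feasible ball. At the end, return the feasible
query $\widehat w$ with the smallest $a_t$.

Let $w_*$ be optimal, let $\theta=\eta/F_{\max}$, and take $\rho=\theta R$. The set
$\{(1-\theta)w_*+\theta u:\|u\|_2\le R\}$ is a feasible ball of radius $\rho$. By
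convexity, $F\le F(w_*)+\eta$ on it. By Fact~\ref{f:cut}, some returned halfspace
excludes a point $w$ of this ball, and that halfspace must come from a feasible query
$w_t$. For this query, $a_t<F(w)\le F(w_*)+\eta$. It follows that
$F(\widehat w)\le(1+\eps)(F(w_*)+\eta)$.

For the SVM objective, $F(0)=1$. So we may take $R=\lambda^{-1/2}$ and
$F_{\max}=2+R$. If $\|w\|_2\le1/2$, the average hinge loss is at least $1/2$. Otherwise
the regularizer is at least $\lambda/4$. Thus $\min F\ge\lambda/4$. Taking
$\eta=\eps\lambda/4$ gives the factor $(1+\eps)^2$, and replacing $\eps$ by $\eps/3$
proves the last claim.
\end{proof}

\end{document}
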